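\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contraction methods without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contraction method of Luo and Xu encloses all global minimizers of a hierarchical low-frequency dominant function in a linearly convergent sequence of sets. Its complexity bounds contain the factor $(\rho/\pi)^n$, where $n$ is the dimension and $\rho$ is the base frequency. We remove this exponential dependence on $n$, together with all assumptions on the percentiles of the objective. For fixed parameters $(\rho,p)$, let $\gamma=1/\log_2(1+1/p)$. For every $\eta>0$, a randomized contraction method reaches accuracy $\epsilon$ with $\mathcal O(n\,\epsilon^{-\max(1,\gamma)-\eta})$ exact function evaluations, and a deterministic one with $\mathcal O(n^{3/2}\epsilon^{-\max(2,\gamma)-\eta})$. The constants do not depend on $n$. The linear dependence on $n$ is optimal, and so are both exponents of $1/\epsilon$, up to $\eta$. The count is logarithmic in $1/\epsilon$ under a covering condition on the sublevel sets.
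\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a compact set with nonempty interior and diameter at most one, and let $f$ be a continuous function whose values are exact but expensive. We study the problem
\begin{equation}\label{eq:P}
\min_{x\in\Omega}f(x).
\end{equation}
Its optimal value is $f^*$, its set of solutions is $X^*$, and
\[
E(t)=\{x\in\Omega:f(x)\le f^*+t\}.
\]
Luo and Xu \cite{LX} approach \eqref{eq:P} by constructing closed sets $\Omega=D^{(0)}\supseteq D^{(1)}\supseteq\cdots$, all containing $X^*$, until one of them lies in $E(\epsilon)$. Their complexity theory concerns the following class, which we give in an equivalent form.

\begin{defn}[\cite{LX}]\label{def:H}
Let $\rho,p>0$ and $\theta=p/(1+p)$. A real continuous function $f\in L_1(\R^n)$ is a $(\rho,p)$-type hierarchical low-frequency dominant function (HLFDF) if the tails
\[
R_j^{(i)}=\int_{|t|>2^{j/n}\rho}|\hat f(t)|^i\ud t,
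\qquad\text{where}\quad
\hat f(t)=\int f(x)e^{-2\pi\mathrm i\ip tx}\ud x,
\]
are finite and satisfy $R_j^{(i)}<\theta^iR_{j-1}^{(i)}$ for all $j\ge1$ and $i=1,2$.
\end{defn}

Put $\gamma=1/\log_2(1/\theta)$. The main results of \cite{LX}, Theorems 3 and 4 there, treat HLFDFs whose percentiles satisfy a tempered or a weak tempered condition. They state the evaluation counts
\[
\mathcal O\big(N_{\Omega,f}\log(1/\epsilon)\big)
\quad\text{and}\quad
\mathcal O\big(N_{\Omega,f}\,\epsilon^{-b_0}\big),
\qquad N_{\Omega,f}=\mathcal O\big(2^s(\rho/\pi)^n\big),
\]
respectively. Here $s\ge1$ depends on $f$, and $b_0>\max(2,\gamma)$; see Remark \ref{rem:compare}. Both counts are exponential in $n$ when $\rho>\pi$. Luo and Xu attribute this to the curse of dimensionality, and ask for function classes on which it can be avoided.

We show that it can be avoided on the whole class of Definition \ref{def:H}, for every fixed $\rho$ and $p$. The exponential factor comes from filling the domain with samples. Our samples lie near one interior point, and the model on the rest of $\Omega$ is recovered from the integrability of $\hat f$.

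\subsection{Related Work}

We describe the closest earlier results and the sources of our techniques.

\textbf{Branch and bound.} Optimistic tree searches converge exponentially when the near-optimal sets have bounded covering numbers at the relevant scales \cite{Munos,BGV}. The instance-dependent cost of certified Lipschitz optimization was determined in \cite{BCG,Zhao}. Higher-order models are used in \cite{WBS} under a covering condition on the level sets, and in \cite{Dym} to converge quickly near nondegenerate minimizers. The kernel method of \cite{RMB} exploits high smoothness to improve the exponent of $1/\epsilon$. The worst-case constants of these methods are exponential in $n$.

\textbf{Tractability of uniform approximation.} Vyb\'iral \cite{Vyb} used Taylor expansions to obtain quasi-polynomial bounds for smooth functions on the ball. Applied to an HLFDF in high dimension, this approach takes about $\binom{n+d}{d}$ values, with $d$ of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Its degree in $n$ is therefore unbounded as $\epsilon\to0$. This is the best earlier dependence on $n$ that we know for the class. Polynomial bounds are known for functions of a few linear forms under nondegeneracy conditions \cite{FSV,MUV}, and for certain reproducing-kernel Hilbert spaces on the sphere \cite{CLW}. Kunsch \cite{Kunsch} broke the curse for uniform approximation in certain Hilbert spaces by randomization, using general linear functionals as information.

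\textbf{Integrable Fourier transforms.} Barron \cite{Barron} proved dimension-free approximation rates for such functions. Krieg \cite{Krieg} proved polynomial tractability of $L_2$ recovery from samples for a related periodic class. A small $L_2$ error does not protect the minimizers, so contraction needs the uniform norm. For that norm, Voigtlaender \cite{Voigt} found the sampling rate in fixed dimension. It corresponds to the term $\epsilon^{-\gamma}$ in our bounds, for which we claim no novelty.

\textbf{Techniques.} We use Fekete points, Richardson extrapolation, the Gaussian change of measure, Maurey's sampling argument \cite{Pisier}, medians of means \cite{AMS}, and products of random signs \cite{BCLMO}. Approximating first in a Hilbert norm and then estimating the residual by Monte Carlo is an idea from the theory of randomized widths \cite{Mathe,Heinrich}. Our lower bounds adapt the hidden bump argument \cite{Novak}, the trace argument for widths of the $\ell_1$ ball \cite{Pinkus}, and the testing argument of \cite{ACD}.

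\subsection{Contributions}

\begin{enumerate}
\item For every HLFDF we construct a linearly convergent contraction sequence whose cost is linear in $n$ with randomization, and of order $n^{3/2}$ without it (Theorem \ref{thm:main}). No percentile or critical point condition is needed. Both versions have a smaller exponent of $1/\epsilon$ than Theorem 4 of \cite{LX}.
\item The logarithmic count in Theorem 3 of \cite{LX} needs a covering condition that does not follow from its hypotheses (Remark \ref{rem:gap}). Under that condition our count is logarithmic too. For finitely many minimizers with growth of a fixed order, it is polynomial in $n$ and doubly logarithmic in $1/\epsilon$ (Theorem \ref{thm:log}).
\item We prove that both exponents of the randomized bound, and the accuracy exponent of the deterministic bound, are optimal (Theorem \ref{thm:lower}).
\end{enumerate}

\subsection{Paper Organization}

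Section 2 reduces contraction to the construction of models. Section 3 builds three kinds of models. Section 4 proves the complexity bounds and their optimality, and Section 5 concludes.

\section{Framework of the contraction}

We translate $\Omega$ so that $0$ is an interior point. Then $\Omega$ lies in the unit ball, and $|\hat f|$ is unchanged. We also assume $\|\hat f\|_{L_1}\le1$, so that $|f|\le1$. If only a bound $\|\hat f\|_{L_1}\le B$ is known, replace $\epsilon$ by $\epsilon/B$ throughout. The parameters $\rho$ and $p$ are known.

\subsection{Method}

An \emph{$\epsilon$-model} of $f$ on $D$ is a function $\A f$, determined by finitely many values of $f$ in $\Omega$, with $\sup_D|\A f-f|\le\epsilon$. Unlike \cite{LX}, we do not require the samples to be quasi-uniform or to lie in $D$.

\begin{defn}\label{def:D}
Let $t_k=2^{1-k}$ and $D^{(0)}=\Omega$. Given a $(t_k/8)$-model $\A^{(k)}f$ on $D^{(k)}$, let $D^{(k+1)}$ be the closure of
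\[
\Big\{x\in D^{(k)}:\A^{(k)}f(x)\le\inf_{D^{(k)}}\A^{(k)}f+t_k/4\Big\}.
\]
\end{defn}

\subsection{Convergence}

The next argument is the one behind Theorems 1 and 2 of \cite{LX}, with the threshold read from the model.

\begin{lem}\label{lem:conv}
For all $k\ge0$, we have $X^*\subseteq D^{(k)}\subseteq E(t_k)$.
\end{lem}
\begin{proof}
The case $k=0$ follows from $|f|\le1$. If $X^*\subseteq D^{(k)}$, the infimum of the model is within $t_k/8$ of $f^*$. The model is at most $f^*+t_k/8$ on $X^*$, so every minimizer is retained. Every retained point has $f(x)\le f^*+t_k/8+t_k/4+t_k/8=f^*+t_{k+1}$. This inequality passes to the closure.
\end{proof}

\section{Assumption and lemmas related to the models}

\subsection{Spectral moments}

Set
\[
\alpha=n/\gamma,\qquad\sigma=1+4\pi\rho.
\]
Our upper bounds use only the following property.

\begin{assum}\label{ass}
The real function $f$ has the form $f(x)=\int e^{\mathrm i\ip\xi x}\ud\nu(\xi)$, where the complex measure $\nu$ satisfies
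\[
|\nu|(\R^n)\le1
\quad\text{and}\quad
|\nu|\{|\xi|>R\}\le(\sigma/R)^\alpha\quad\text{for all }R>0.
\]
\end{assum}

\begin{lem}\label{lem:mom}
Every $(\rho,p)$-type HLFDF with $\|\hat f\|_{L_1}\le1$ satisfies Assumption \ref{ass}. Under this assumption, for every integer $1\le m\le\alpha/2$, we have $f\in C^m(\R^n)$ and
\begin{equation}\label{eq:mom}
\int|\xi|^m\ud|\nu|\le2\sigma^m,
\qquad
|D^mf(x)[v_1,\dots,v_m]|\le2\sigma^m|v_1|\cdots|v_m|.
\end{equation}
\end{lem}
\begin{proof}
Use Fourier inversion with $\xi=2\pi t$. The tail bound is trivial for $R\le\sigma$. Otherwise choose $j\ge0$ with $2^{j/n}\le R/(2\pi\rho)<2^{(j+1)/n}$. The tail is then at most $\theta^j=(2^{-j/n})^\alpha\le(\sigma/R)^\alpha$. Integrating the tail bound gives $\int|\xi|^m\ud|\nu|\le\sigma^m\alpha/(\alpha-m)\le2\sigma^m$. The remaining claims follow by differentiating under the integral.
\end{proof}

Assumption \ref{ass} is in force for the rest of this section. The symbol $C_0$ denotes a sufficiently large absolute constant.

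\subsection{Local polynomial models}

The first model is classical. We use it when the accuracy is very high relative to the dimension.

\begin{lem}\label{lem:local}
Let $m\ge1$ be an integer with $m\le\alpha/2$ or $m\ge2\alpha$, and let $d_m=\binom{n+m-1}{n}$. On a compact subset of $\Omega$ contained in a ball of radius $r$, there is a model that uses at most $d_m$ evaluations and has error at most
\begin{equation}\label{eq:local}
4d_m(e\sigma r/m)^{\min(m,\alpha)}.
\end{equation}
In particular, put
\[
r(\epsilon)=c_p\,n\,\epsilon^{1/\alpha}/\sigma,\qquad c_p=2^{-3\gamma-1}/(e\gamma).
\]
A compact subset of $\Omega$ covered by $N$ closed balls of radius $r(\epsilon)$ has an $\epsilon$-model using at most $2^{n+2\alpha}N$ evaluations.
\end{lem}
\begin{proof}
Let $y=e\sigma r/m$. Approximate each $e^{\mathrm i\ip\xi x}$ by zero or by its Taylor polynomial of degree $m-1$ at the center of the ball, whichever has the smaller error bound. Integrating and taking the real part gives a polynomial with error at most
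\[
\int\min\{1,(y|\xi|/\sigma)^m\}\ud|\nu|
\le\int_0^1\min\{1,y^\alpha s^{-\alpha/m}\}\ud s
\le2y^{\min(m,\alpha)}.
\]
For the last inequality, split the integral at $s=y^m$ if $m\le\alpha/2$, and drop the minimum if $m\ge2\alpha$.

Restrict the polynomials of degree less than $m$ to the compact set, and choose interpolation nodes in that set maximizing the absolute determinant of a basis. By Cramer's rule, every Lagrange function is bounded by one. The interpolation error is thus at most $1+d_m\le2d_m$ times the best approximation error. This proves \eqref{eq:local}.

For the last statement take $m=\lceil2\alpha\rceil$. Then $d_m\le2^{n+2\alpha}$ and $(4d_m)^{1/\alpha}\le2^{3\gamma+2}$, so \eqref{eq:local} is at most $\epsilon$ at $r=r(\epsilon)$. At each point, use the model of the first ball containing it.
\end{proof}

\subsection{Extrapolated Gaussian models}

Gaussian measures with a common covariance $\tau^2I$ and centers in the unit ball overlap to an extent that does not depend on $n$. One Gaussian sample can therefore estimate the smoothed objective at all these centers. The sample lies at distance about $\tau\sqrt n$ from the origin, which is in general outside $\Omega$. We obtain the values there by extrapolating along lines.

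We need the following inequality of Maurer \cite{Maurer}. If $\Psi:\R^2\to\R$ is $\Lambda$-Lipschitz for the Euclidean norm and $\varepsilon_j,\varepsilon_j'$ are independent random signs, then for any bounded set of sequences $(a_j,b_j)_{j\le M}$,
\begin{equation}\label{eq:maurer}
\E\sup\sum_j\varepsilon_j\Psi(a_j,b_j)
\le\sqrt2\,\Lambda\,\E\sup\sum_j(\varepsilon_ja_j+\varepsilon_j'b_j).
\end{equation}

\begin{lem}\label{lem:det}
Let $0<\kappa\le1/49$, and let $d$ be an integer with
\[
d\ge8(\sigma/\kappa)^2\log(1/\kappa)
\quad\text{and}\quad
n\ge(1+36\gamma^2)d.
\]
There is a set of at most $C_0^dn^{3/2}\kappa^{-2d}$ points of $\Omega$, independent of $f$, whose values determine a $(C_0\kappa)^d$-model on $\Omega$. The model is linear in these values.
\end{lem}
\begin{proof}
Put $\tau=\kappa/\sigma$, $m=\lceil2\sqrt{dn}\rceil$ and $M=\lceil n\kappa^{-2d}\rceil$. The hypotheses give
\[
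\tau^{-2}\le d\le n,\qquad 2d\le m\le3\sqrt{dn}\le\alpha/2.
\]
Let $g$ be a standard Gaussian vector in $\R^n$.

First, we remove the bias of Gaussian smoothing. For $1\le i\le d$, let
\[
G_if(x)=\E f(x+\tau\sqrt i\,g),\qquad c_i=(-1)^{i+1}\binom di.
\]
The Fourier multiplier of $I-\sum_ic_iG_i$ is $(1-e^{-\tau^2|\xi|^2/2})^d$. By \eqref{eq:mom},
\begin{equation}\label{eq:rich}
\Big\|f-\sum_ic_iG_if\Big\|_\infty
\le\int(\tau^2|\xi|^2/2)^d\ud|\nu|\le\kappa^d.
\end{equation}

Second, we move all centers to the origin. Put
\[
L_v(g)=e^{\ip vg-|v|^2/2},\qquad\bar L_v=\min(L_v,e^d).
\]
For $|x|\le1$ and $v=x/(\tau\sqrt i)$, a change of variables gives $G_if(x)=\E[f(\tau\sqrt i\,g)L_v(g)]$. Since $|f|\le1$ and $|v|^2\le\tau^{-2}\le d$, replacing $L_v$ by $\bar L_v$ changes this expectation by at most
\begin{equation}\label{eq:trunc}
\E\big[L_v\mathbf 1\{L_v>e^d\}\big]
=\mathbb P\big(\ip vg+|v|^2/2>d\big)
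\le e^{-d^2\tau^2/8}\le\kappa^d.
\end{equation}

Third, we fix one sample for all $f$, $x$ and $i$. Let $g_1,\dots,g_M$ be independent copies of $g$. Let $Z$ be the supremum of the absolute difference between the sample mean and the expectation of
\[
\cos(\ip ug+\vartheta)\,\bar L_v(g),
\qquad |u|,|v|\le\sqrt d,\quad|\vartheta|\le\pi.
\]
This family is closed under negation, and $\Psi(a,b)=\cos(a)\min(e^b,e^d)$ is $e^d$-Lipschitz. Symmetrization, \eqref{eq:maurer} and $\E|\sum_j\varepsilon_jg_j|\le\sqrt{nM}$ yield
\[
\E Z\le\frac{2\sqrt2\,e^d}{M}\Big(2\sqrt{dnM}+(\pi+d/2)\sqrt M\Big)\le20de^d\kappa^d.
\]
Also $\mathbb P(|g|>\sqrt n+t)\le e^{-t^2/2}$, and $\log(4M)\le\log(8n)+2d\log(1/\kappa)\le5n/\kappa$. By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
Z\le80de^d\kappa^d
\quad\text{and}\quad
\max_j|g_j|\le5\sqrt{n/\kappa}.
\end{equation}
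Fix such a sample. Since $f$ is real, $f(y)=\int\cos(\ip\xi y+\vartheta(\xi))\ud|\nu|(\xi)$ for a phase $\vartheta(\xi)$. For $|\xi|\le1/\tau$, the vector $u=\tau\sqrt i\,\xi$ has norm at most $\sqrt d$. The other frequencies have mass at most $\kappa^\alpha\le\kappa^d$. Hence
\begin{equation}\label{eq:emp}
\Big|\frac1M\sum_jf(\tau\sqrt i\,g_j)\bar L_v(g_j)
-\E\big[f(\tau\sqrt i\,g)\bar L_v(g)\big]\Big|
\le(80d+2)e^d\kappa^d.
\end{equation}

Finally, we approximate $f$ at $y=y_{ij}=\tau\sqrt i\,g_j$ from values in $\Omega$. Choose $0<h\le1/m$ so small that $0,hy,\dots,(m-1)hy$ lie in $\Omega$ for all these $y$. Interpolate $t\mapsto f(ty)$ at $t=0,h,\dots,(m-1)h$, and let $\tilde f_{ij}$ be the value of the interpolating polynomial at $t=1$. By \eqref{eq:good}, $\sigma|y|\le5\sqrt{\kappa dn}\le\frac52\sqrt\kappa\,m$. The Lagrange remainder and \eqref{eq:mom} give
\begin{equation}\label{eq:extra}
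|\tilde f_{ij}-f(y_{ij})|
\le\frac{2(\sigma|y|)^m}{m!}
\le2(7\sqrt\kappa)^m\le2(49\kappa)^d.
\end{equation}
Define
\begin{equation}\label{eq:model}
\A f(x)=\frac1M\sum_{i=1}^d\sum_{j=1}^Mc_i\,\tilde f_{ij}\,\bar L_{x/(\tau\sqrt i)}(g_j).
\end{equation}
Since $\sum_i|c_i|\le2^d$, the bounds \eqref{eq:rich}, \eqref{eq:trunc}, \eqref{eq:emp} and \eqref{eq:extra} show that its error is at most
\[
\kappa^d+2^d\big[\kappa^d+(80d+2)e^d\kappa^d+2e^d(49\kappa)^d\big]\le(C_0\kappa)^d.
\]
It uses at most $dMm\le6d^{3/2}n^{3/2}\kappa^{-2d}$ evaluations.
\end{proof}

\subsection{Randomized Taylor models}

With randomization we can estimate the derivatives of $f$ at the origin directly. The $\ell$th derivative is a tensor with $n^\ell$ entries. However, \eqref{eq:mom} places it in the convex hull of a set whose metric entropy is only linear in $n$.

Let $\U$ be the set of tensors $u_1\otimes\cdots\otimes u_\ell$ with unit vectors $u_i\in\R^n$. The nuclear norm $\|\cdot\|_*$ has unit ball $\operatorname{conv}\U$. We write $\|\cdot\|_F$ for the Euclidean norm and $\|T\|_{\rm op}=\max_{u\in\U}|\ip Tu|$. A \emph{sign tensor} is $z=z_1\otimes\cdots\otimes z_\ell$, with the $z_i$ independent and uniform on $\{-1,1\}^n$. It satisfies
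\begin{equation}\label{eq:four}
\E\ip Tz\ip Sz=\ip TS,\qquad\E\ip Tz^4\le3^\ell\|T\|_F^4.
\end{equation}
The identity follows by independence. The inequality follows by expansion for $\ell=1$. For larger $\ell$, let $T_i$ be the slices of $T$ and $z'=z_2\otimes\cdots\otimes z_\ell$. Then $\E\ip Tz^4\le3\E(\sum_i\ip{T_i}{z'}^2)^2$, and Minkowski's inequality completes the induction.

\begin{lem}\label{lem:tensor}
Let $\ell,s\ge1$ be integers, $0<\delta\le1/2$ and $\zeta=n^{-\ell/2}/(4s)$. Suppose $\|T\|_*\le1$, and that $\ip Tz$ can be observed with error at most $\zeta$. For an absolute constant $C$, observations at
\[
C^\ell s\log(2s)\big(n+\log(1/\delta)\big)
\]
independent sign tensors suffice to find $\hat T$ such that $\|\hat T-T\|_{\rm op}\le8/s$ with probability at least $1-\delta$.
\end{lem}
\begin{proof}
For $0<\lambda\le1$, let $\U_\lambda\subset\U$ consist of the products of vectors from a $(\lambda/\ell)$-net of the unit sphere. We may take $|\U_\lambda|\le(3\ell/\lambda)^{n\ell}$. Replacing one factor at a time shows that every element of $\U$ is within nuclear distance $\lambda$ of $\U_\lambda$. In particular,
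\begin{equation}\label{eq:net}
\|R\|_{\rm op}\le2\max_{u\in\U_{1/2}}|\ip Ru|\quad\text{for every tensor }R.
\end{equation}
We also use a consequence of Hoeffding's inequality. If $b$ is odd and each of $b$ independent variables lies in a given interval with probability at least $3/4$, then their median lies there with probability at least $1-e^{-b/8}$.

We first approximate $T$ in the Euclidean norm. Let $\mathcal S$ be the set of averages of $s$ elements of $\U_{1/s}$, so that $\log|\mathcal S|\le sn\ell\log(3\ell s)$. The tensor $T$ is the mean of a random element of $\U$. An average of $s$ independent copies of this element has mean squared Euclidean error at most $1/s$. Thus some $S_0\in\mathcal S$ has $\|T-S_0\|_F\le2/\sqrt s$.

Take $b$ blocks of $8\cdot3^\ell$ sign tensors, where $b$ is the least odd integer above $8\log(2|\mathcal S|/\delta)$. Fix $S\in\mathcal S$. By \eqref{eq:four} and Chebyshev's inequality, the root mean square of $\ip{T-S}z$ in one block lies between $\frac12\|T-S\|_F$ and $2\|T-S\|_F$ with probability at least $3/4$. The observation errors change it by at most $\zeta$. Let $Q(S)$ be the median over the blocks of its observed value. With probability at least $1-\delta/2$,
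\[
\tfrac12\|T-S\|_F-\zeta\le Q(S)\le2\|T-S\|_F+\zeta
\quad\text{for all }S\in\mathcal S.
\]
Let $S_1$ minimize $Q$, and put $R=T-S_1$. On this event, comparison with $S_0$ gives $\|R\|_F\le8/\sqrt s+4\zeta\le9/\sqrt s$.

We now estimate $R$ from fresh sign tensors. For $u\in\U_{1/2}$, the variable $\ip Rz\ip uz$ has mean $\ip Ru$. By \eqref{eq:four} and the Cauchy--Schwarz inequality, its variance is at most $81\cdot3^\ell/s$. Its average over a block of $324\cdot3^\ell s$ samples is therefore within $1/s$ of the mean with probability at least $3/4$. The observation errors change the average by at most $\zeta n^{\ell/2}\le1/s$.

Take the median over $b'$ blocks, where $b'$ is the least odd integer above $8\log(2|\U_{1/2}|/\delta)$, and add $\ip{S_1}u$. With probability at least $1-\delta/2$, the resulting number $y_u$ is within $2/s$ of $\ip Tu$ for all $u\in\U_{1/2}$. Let $\hat T$ minimize $\max_{u\in\U_{1/2}}|\ip{\hat T}u-y_u|$. Then $|\ip{\hat T-T}u|\le4/s$ on $\U_{1/2}$, and \eqref{eq:net} gives the error bound. The number of observations is $3^\ell(8b+324sb')$, which is of the stated size.
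\end{proof}

\begin{lem}\label{lem:ran}
Let $0<\kappa\le1/49$ and $0<\delta\le1/2$, and let $d$ be an integer with $\sigma/\kappa\le d\le\alpha/2$. There is a randomized construction that uses at most
\[
C_0^d\kappa^{-d}\log(1/\kappa)\big(n+\log(1/\delta)\big)
\]
evaluations and gives a $(C_0\kappa)^d$-model on $\Omega$ with probability at least $1-\delta$.
\end{lem}
\begin{rem}
For fixed $p$, the decay order $\alpha$ of an HLFDF grows with $n$. This lemma does not need such growth. For accuracy $\epsilon$, it only requires $\alpha$ to exceed a constant multiple of $\sigma+\log(1/\epsilon)$, however large $n$ is.
\end{rem}
\begin{proof}
For $1\le\ell<d$, let $T_\ell=D^\ell f(0)/(2\sigma^\ell)$. Since $D^\ell f(0)=\operatorname{Re}\int(\mathrm i\xi)^{\otimes\ell}\ud\nu$, the bound \eqref{eq:mom} gives $\|T_\ell\|_*\le1$. Write $\Delta_vf(x)=f(x+v)-f(x)$. For sign vectors $z_1,\dots,z_\ell$,
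\[
h^{-\ell}\Delta_{hz_1}\cdots\Delta_{hz_\ell}f(0)
=\int_{[0,1]^\ell}D^\ell f\Big(h\sum_it_iz_i\Big)[z_1,\dots,z_\ell]\ud t.
\]
By \eqref{eq:mom}, this differs from $D^\ell f(0)[z_1,\dots,z_\ell]$ by at most $2h\ell(\sigma\sqrt n)^{\ell+1}$. For small $h$, chosen independently of $f$, one observation in Lemma \ref{lem:tensor} thus costs $2^\ell$ evaluations in $\Omega$.

Apply that lemma to each $T_\ell$, with $s=\lceil\kappa^{-d}\rceil$ and failure probability $\delta/d$, and set
\[
\A f(x)=f(0)+\sum_{\ell=1}^{d-1}\frac{2\sigma^\ell}{\ell!}\ip{\hat T_\ell}{x^{\otimes\ell}}.
\]
With probability at least $1-\delta$, its error on the unit ball is at most
\[
2\sigma^d/d!+16e^\sigma/s\le18(e\kappa)^d.
\]
The count follows by summing over $\ell$ and using $\log(2s)\le2d\log(1/\kappa)$.
\end{proof}

\section{Complexity of contractible problems}

\subsection{Polynomial complexity in every dimension}

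The \emph{cost of accuracy $\epsilon$} is the number of evaluations used to construct $D^{(1)},\dots,D^{(K)}$, where $K$ is the first index with $t_K\le\epsilon$. The following is our main result.

\begin{thm}\label{thm:main}
For all $p,\eta>0$ there is $C=C(p,\eta)$ with the following property. Let $n$, $\rho$ and $\Omega$ be arbitrary. Let $f$ satisfy Assumption \ref{ass}, as does every $(\rho,p)$-type HLFDF with $\|\hat f\|_{L_1}\le1$. The models in Definition \ref{def:D} can be chosen so that
\begin{equation}\label{eq:concl}
X^*\subseteq D^{(k)}
\quad\text{and}\quad
\max_{x\in D^{(k)}}[f(x)-f^*]\le2^{1-k}
\qquad\text{for all }k\ge0,
\end{equation}
in either of the following ways.
\begin{enumerate}
\item[(i)] The models are deterministic, and the cost of any accuracy $\epsilon\in(0,1]$ is at most
\[
e^{C(1+\rho^2)}\,\epsilon^{-\eta}\big(n^{3/2}\epsilon^{-2}+\epsilon^{-\gamma}\big).
\]
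\item[(ii)] The models are randomized, \eqref{eq:concl} holds with a prescribed probability $1-\delta\ge1/2$, and the cost of any accuracy $\epsilon\in(0,1]$ is at most
\[
e^{C(1+\rho)}\,\epsilon^{-\eta}\Big(\big(n+\log(1/\delta)\big)\epsilon^{-1}+\epsilon^{-\gamma}\Big).
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:compare}
The exponent in Theorem 4 of \cite{LX} is $b_0=l/\log_2\frac{1+q}{1+\omega}$. Here $0<\omega<q<1$, and $l\ge2$ is an integer with $\theta^l\le q/(1+q)$. Since $\theta^l<1/2$, we have $l>\gamma$, and hence $b_0>l\ge\max(2,\gamma)$. For small $\eta$, part (i) therefore improves that theorem in its hypotheses, in its dependence on $n$, and in its dependence on $\epsilon$.
\end{rem}

\begin{rem}\label{rem:time}
In part (i) the sample points can be fixed before $f$ is seen. Once the points and Lagrange polynomials are tabulated, each model can be built and evaluated with a number of operations polynomial in $n$ and in the number of samples; see \eqref{eq:model}. Model construction is also what the time bounds in Theorems 3 and 4 of \cite{LX} count. We make no such claim for computing the infimum in Definition \ref{def:D}, or for the estimator of Lemma \ref{lem:tensor}.
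\end{rem}

\begin{proof}
We first bound the cost of one $\epsilon$-model on all of $\Omega$. The unit ball is covered by $(1+2/r)^n$ balls of radius $r$. Using $(x/n)^n\le e^x$, Lemma \ref{lem:local} gives an $\epsilon$-model with at most
\begin{equation}\label{eq:small}
2^{n+2\alpha}\,2^n\Big(1+\Big(\frac{2\sigma}{c_pn}\Big)^n\epsilon^{-\gamma}\Big)
\le2^{(3+2/\gamma)n}e^{2\sigma/c_p}\epsilon^{-\gamma}
\end{equation}
evaluations. Let $C_1=\max\{C_0,2^{(3+2/\gamma)(1+36\gamma^2)}\}$.

For $\kappa<\min(1/49,1/C_0)$, put $\lambda=1/\log(1/(C_0\kappa))$. As $\kappa\to0$, we have $\lambda\to0$ and $\lambda\log(1/\kappa)\to1$. Fix $\kappa=\kappa(p,\eta)$ such that
\[
\lambda\log C_1\le\eta/6,\qquad\lambda\log(1/\kappa)\le1+\eta/6.
\]
Let $d$ be the least integer that satisfies $(C_0\kappa)^d\le\epsilon$ and the lower bound on $d$ in Lemma \ref{lem:det} (for (i)) or Lemma \ref{lem:ran} (for (ii)). Put $a=2$ in the first case and $a=1$ in the second. Then $d\le\lambda\log(1/\epsilon)+C\sigma^a$, and so, for a larger $C$,
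\begin{equation}\label{eq:absorb}
C_1^d\le e^{C\sigma^a}\epsilon^{-\eta/6},
\qquad
\kappa^{-d}\le e^{C\sigma^a}\epsilon^{-1-\eta/6}.
\end{equation}

If $n<(1+36\gamma^2)d$, the count \eqref{eq:small} is at most $C_1^de^{2\sigma/c_p}\epsilon^{-\gamma}$. Otherwise $n\ge12\gamma d$, so $d\le\alpha/2$, and Lemma \ref{lem:det} or Lemma \ref{lem:ran} applies. In every case, \eqref{eq:absorb} shows that one $\epsilon$-model on $\Omega$ costs no more than the bound in (i) or (ii), with $\eta/2$ in place of $\eta$.

At step $k$, use such a model with accuracy $t_k/8$. In case (ii), allow it the failure probability $2^{-k-1}\delta$. Lemma \ref{lem:conv} and a union bound give \eqref{eq:concl}. For $k<K$ we have $t_k/8>\epsilon/8$, and $K\le2+\log_2(1/\epsilon)$. Summing over these steps adds a factor of at most $C(K+1)^2$, which is absorbed by $C\epsilon^{-\eta/2}$.
\end{proof}

\subsection{Logarithmic complexity}

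Once the contraction sets are small, local models become cheaper than global ones. The relevant condition concerns covering numbers.

\begin{thm}\label{thm:log}
Let $f$ satisfy Assumption \ref{ass}. Suppose there are $S\ge1$, $\mu\in(0,1]$ and $\beta\in(0,\alpha]$ such that
\begin{equation}\label{eq:cover}
E(t)\text{ is covered by $S$ closed balls of radius }(t/\mu)^{1/\beta}
\quad\text{for all }t\in(0,2].
\end{equation}
\begin{enumerate}
\item[(i)] Without knowledge of $S,\mu,\beta$, deterministic models can be chosen so that Theorem \ref{thm:main}(i) holds and the number of evaluations per contraction is bounded independently of $k$. The cost is then $\mathcal O(\log(1/\epsilon))$ as $\epsilon\to0$.
\item[(ii)] If $S,\mu,\beta$ are known and $\lfloor\beta\rfloor+1\le\alpha/2$, deterministic models can be chosen so that \eqref{eq:concl} holds and the cost is at most
\[
e^{C(1+\rho^2)}(n/\mu)^C+CS(n+1)^{\lfloor\beta\rfloor}\log\log(16/\epsilon),
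\qquad C=C(p,\beta).
\]
\end{enumerate}
\end{thm}

\begin{rem}
Condition \eqref{eq:cover} holds if $f$ has at most $S$ global minimizers and $f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^\beta$. Fast local convergence of higher-order models is well known; see for example \cite{Dym}. The new point in (ii) is that the global phase costs only a polynomial in $n$.
\end{rem}

\begin{rem}\label{rem:gap}
The proof of Theorem 3 in \cite{LX} takes the sample size to be the sampling density times the volume of $D^{(k)}$. This fails for thin sets. Consider $f(x)=x_1^2e^{-\pi|x|^2}$ on a ball centered at $0$, with $n\ge2$. Its critical set has measure zero. The volume of $E(t)$ is continuous, strictly increasing up to the maximum of $f$, and asymptotic to $c\sqrt t$ as $t\to0$. The ratios of successive dyadic percentiles thus lie in $(0,1)$ and tend to $1/4$, so $f$ is $(p,q)$-tempered for some $p,q>0$. It is a $(\rho,p)$-type HLFDF for large $\rho$, since $\hat f$ is a polynomial times a Gaussian. However, $X^*$ is an $(n-1)$-dimensional disc. A sample with the prescribed fill distance $\mathcal O(2^{-k/n})$ in $D^{(k)}\supseteq X^*$ has at least $c\,2^{k(n-1)/n}$ points.

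Suppose, on the other hand, that the scheme of that theorem is run with $\omega<1$ and its sample sizes do stay bounded. Its thresholds $u^{(k)}$ decrease and satisfy $u^{(k)}-f^*\ge\theta^k(u^{(0)}-f^*)$. Its error bound condition gives, by induction, $D^{(k+1)}\supseteq E((1-\omega)(u^{(k)}-f^*))$. Since $2^{-k/n}=(\theta^k)^{1/\alpha}$, condition \eqref{eq:cover} then holds with $\beta=\alpha$. Part (i) thus recovers the logarithmic count in this case.
\end{rem}

\begin{proof}
For (i), at step $k$ take the cheaper of two models: the one from Theorem \ref{thm:main}(i), and the one from Lemma \ref{lem:local} for a smallest cover of $D^{(k)}$ by balls of radius $r(t_k/8)$. Both costs are known before any new evaluation. Since $D^{(k)}\subseteq E(t_k)$, this cover has at most
\[
S\Big(1+\frac{2(t_k/\mu)^{1/\beta}}{r(t_k/8)}\Big)^n
\]
balls. This is bounded in $k$ because $\beta\le\alpha$.

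For (ii), let $m=\lfloor\beta\rfloor+1$ and define $c>0$ by $m/\beta=1+2c$. Cover $D^{(k)}$ by $S$ balls of radius $(t_k/\mu)^{1/\beta}$. By \eqref{eq:local}, at most $Sd_m\le S(n+1)^{\lfloor\beta\rfloor}$ evaluations give a model on $D^{(k)}$ with error at most
\[
Ht_k^{1+2c},\qquad H=4(n+1)^{m-1}(e\sigma)^m\mu^{-m/\beta}.
\]
Put $t_*=\min\{1/2,(8H)^{-1/c}\}$. Use Theorem \ref{thm:main}(i), with $\eta=1$, until $t_k\le t_*$. This gives the first term of the bound. From then on, a local model built at step $k$ has error at most $t_k^{1+c}/8$. It can be reused at every later step $j$ with $t_j\ge t_k^{1+c}$. Hence $\log(1/t_k)$ grows by a factor of at least $1+c$ between two new models, which gives the second term.
\end{proof}

\subsection{Optimality of the exponents}

The lower bounds hold for HLFDFs in the exact sense of Definition \ref{def:H}. They apply to all adaptive algorithms, even those asked for only one point of $E(\epsilon)$.

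\begin{thm}\label{thm:lower}
Fix $\rho,p>0$, and let $\Omega$ be the ball of radius $1/2$ centered at $0$. Let $a,b\ge0$ and $C_*>0$. Suppose that for every $n$ and $\epsilon\in(0,1)$ there is an algorithm with the following property. For each $(\rho,p)$-type HLFDF with $\|\hat f\|_{L_1}\le1$, it makes at most $C_*n^a\epsilon^{-b}$ evaluations in $\Omega$ and returns a point of $E(\epsilon)$ with probability at least $2/3$. Then
\[
a\ge1\quad\text{and}\quad b\ge\max(1,\gamma).
\]
If the algorithms are deterministic, then $b\ge\max(2,\gamma)$.
\end{thm}

\begin{proof}
We write $N$ for the evaluation budget and $\hat x\in\Omega$ for the output. On inputs outside the class, the algorithm is stopped after $N$ evaluations.

\emph{Reduction to trigonometric sums.} Let $\mathcal B$ consist of the real finite sums $\sum_jc_je^{\mathrm i\ip{\xi_j}x}$ with $\sum_j|c_j|\le1$ and $|\xi_j|\le\pi\rho$. We claim that the hypothesis extends to $\mathcal B$, with a larger $C_*$.

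Take a window $\chi$ such that $\hat\chi$ is a smooth even probability density supported in $\{|t|\le\rho/2\}$, and so concentrated that $|\chi-1|\le\epsilon/8$ on $\Omega$. Take $\psi$ with $\hat\psi(t)=ce^{-\lambda|t|^2}$ and $\|\hat\psi\|_{L_1}=\epsilon/8$. The substitution $t\mapsto2^{1/n}t$ bounds its tail ratios $R_j^{(i)}/R_{j-1}^{(i)}$ by $2\exp(-\lambda(2^{2/n}-1)\rho^2)$. This is less than $\theta^2$ for large $\lambda$.

For $f\in\mathcal B$, put $F=(\chi f+\psi)/2$. Then $F$ is integrable, $\|\hat F\|_{L_1}\le1$, and $\hat F=\hat\psi/2$ on $\{|t|>\rho\}$. So $F$ is a $(\rho,p)$-type HLFDF. One value of $f$ gives one value of $F$, and $|2F-f|\le\epsilon/4$ on $\Omega$. An $(\epsilon/4)$-minimizer of $F$ is therefore an $\epsilon$-minimizer of $f$. This proves the claim.

\emph{The bound $a\ge1$.} Let $s=\min(1,\pi\rho)$ and $f(x)=\sin(s\ip wx)\in\mathcal B$, with $w$ uniform on the unit sphere. For $\epsilon=\sin(s/2)-\sin(s/4)$, success requires $\ip w{\hat x}\le-1/4$. We may assume $N+1\le n$.

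Orthonormalize the queries and then $\hat x$ in order, padding to $N+1$ directions if necessary, and reveal the coordinate of $w$ along each new direction. Given the coordinates revealed so far, the remaining component of $w$ is uniform on a sphere in the orthogonal complement. The revealed coordinates thus have the law of the first $N+1$ coordinates of a uniform unit vector. It follows that
\[
\frac23\cdot\frac1{16}\le\E\ip w{\hat x}^2\le\frac{N+1}{4n}.
\]
So $N+1\ge n/6$ at a fixed accuracy, and $a\ge1$.

\emph{A family of peaks.} Fix an even $\ell\ge2$, let $J$ be large, and put $n=\lceil J^{8/\ell}\rceil$. There are unit vectors $w_1,\dots,w_J$ with $|\ip{w_i}{w_j}|\le n^{-1/4}$ for $i\ne j$. Indeed, for random vectors in $\{\pm n^{-1/2}\}^n$, each pair fails with probability at most $2e^{-\sqrt n/2}$. The Gram matrix of the tensors $w_j^{\otimes\ell/2}$ has off-diagonal entries of size at most $1/J$, and hence norm at most $2$. Therefore $\sum_j\ip{w_j}x^\ell\le2|x|^\ell$.

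Now let $s=\min(1,\pi\rho/\ell)$ and $\phi_j(x)=\sin^\ell(s\ip{w_j}x)\in\mathcal B$. Then
\begin{equation}\label{eq:peaks}
\phi_j\ge0,\qquad
\sum_j\phi_j\le1\ \text{on }\Omega,\qquad
\phi_j(w_j/2)=a_0:=\sin^\ell(s/2).
\end{equation}
The constant $a_0>0$ does not depend on $J$. Evaluating $\sum_jc_j\phi_j$ at $x$ gives the inner product of $c\in\R^J$ with $\Phi(x)=(\phi_j(x))_j$.

\emph{The bound $b\ge1$.} Put $G=2\sqrt{\log J}$ and $A=8G/a_0$, and consider
\[
f=\frac1{JG+A}\sum_jc_j\phi_j,
\qquad
\epsilon=\frac{2G}{JG+A}=\frac2{J+8/a_0}.
\]
Let $g$ be a standard Gaussian vector in $\R^J$. Let $P_0$ and $P_i$ be the laws of the run of the algorithm when $c=g$ and $c=g-Ae_i$, respectively.

We have $\|g\|_\infty\le G$ with probability at least $1-2/J$. On this event and for $c=g-Ae_i$, the function $f$ belongs to $\mathcal B$, and \eqref{eq:peaks} gives $|(JG+A)f+A\phi_i|\le G$ on $\Omega$. Thus $(JG+A)f^*\le-7G$, and every $\epsilon$-minimizer has $\phi_i(\hat x)\ge a_0/2$. For any given $\hat x$, at most $2/a_0$ indices $i$ have this property. Consequently,
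\[
\frac1J\sum_i\|P_i-P_0\|_{\rm TV}\ge\frac23-\frac2J-\frac2{a_0J}.
\]

Orthonormalize the vectors $\Phi(x)$ of successive queries, obtaining at most $N$ vectors $v_t$. Given the past, $\ip c{v_t}$ is Gaussian with variance one. Its mean is $0$ under $P_0$ and $-A\ip{v_t}{e_i}$ under $P_i$. The chain rule for relative entropy gives
\[
\sum_i{\rm KL}(P_0\|P_i)=\frac{A^2}2\,\E_0\sum_t\sum_i\ip{v_t}{e_i}^2\le\frac{A^2N}2.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{A^2N/(4J)}$. Hence $N\ge J/A^2$ for large $J$. Comparing with $N\le C_*n^a\epsilon^{-b}$ as $J\to\infty$ gives $8a/\ell+b\ge1$. Since $\ell$ is arbitrary, $b\ge1$.

\emph{The bound $b\ge2$ for deterministic algorithms.} Take $\epsilon=a_0/(5\sqrt J)$, and suppose that $N+1\le a_0^2J/4$. Run the algorithm on $f=0$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\Phi(x)$, where $x$ ranges over the queries and the output $\hat x$. Its trace is at most $N+1$, so some $i$ has $|\Pi e_i|^2\le(N+1)/J\le a_0^2/4$.

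Put $c=\Pi e_i-e_i$ and $f=\sum_jc_j\phi_j/(2\sqrt J)$. Since $\|c\|_1\le\sqrt J$, we have $f\in\mathcal B$. This function vanishes at all the queries and at $\hat x$, so the algorithm again returns $\hat x$. But \eqref{eq:peaks} gives $f(w_i/2)\le-a_0/(4\sqrt J)<-\epsilon$, a contradiction. Thus $N+1>a_0^2J/4$. This forces $8a/\ell+b/2\ge1$, and so $b\ge2$.

\emph{The bound $b\ge\gamma$.} Let $n=1$ and $\alpha'>1/\gamma$, so that $2^{-\alpha'}<\theta$. For a small enough $\delta>0$, a real continuous $F\in L_1(\R)$ is a $(\rho,p)$-type HLFDF whenever $|\hat F(t)|$ is within a factor $1\pm\delta$ of a fixed multiple of $|t|^{-1-\alpha'}$ on $\{|t|\ge\rho\}$.

The function $\psi(x)=c(x-1)_+^{\alpha'}e^{-\lambda(x-1)}$ vanishes on $\Omega$, and $|\hat\psi(t)|$ is proportional to $(\lambda^2+4\pi^2t^2)^{-(1+\alpha')/2}$. Fix $\lambda>0$ so small that the preceding condition holds with $\delta/2$, and normalize so that $\|\hat\psi\|_{L_1}=1/2$. Let $u$ be smooth and supported in $(-1/2,1/2)$, with $u(0)=1$. For an integer $J$, let $v(x)=c'J^{-\alpha'}u(J(x-z))$, where $z$ is the midpoint of one of $J$ equal subintervals of $\Omega$. Uniformly in $J$ and $z$,
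\[
|\hat v(t)|\le Cc'|t|^{-1-\alpha'},\qquad\|\hat v\|_{L_1}\le Cc'.
\]
For a small fixed $c'>0$, all the functions $F=\psi-v$ are therefore admissible.

At accuracy $\epsilon=c'J^{-\alpha'}/2$, the output must lie in the subinterval containing $z$. All observations are zero until this subinterval is queried. If it is chosen uniformly, the success probability is at most $(N+1)/J$. Letting $J\to\infty$ gives $b\alpha'\ge1$, and letting $\alpha'\downarrow1/\gamma$ gives $b\ge\gamma$.
\end{proof}

\section{Conclusions}

For fixed $\rho$ and $p$, hierarchical low-frequency dominance alone makes the number of evaluations in global optimization polynomial in $n$ and $1/\epsilon$. For randomized algorithms the best exponents are $1$ and $\max(1,\gamma)$, the latter up to an arbitrarily small loss. Enclosing all minimizers has the same exponents as finding one nearly optimal point.

Three questions remain. For deterministic algorithms we have the exponent of $1/\epsilon$, but the exponent of $n$ is only known to lie between $1$ and $3/2$. We have not determined the best dependence on $\rho$. Finally, our theorems assume exact evaluations, as do those of \cite{LX}. The extrapolation and the finite differences of Section 3 amplify errors strongly, and we make no claim for noisy observations.

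\end{document}
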